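# Sharp Limits on the Choice of Norm in Threshold Selection for Multivariate Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold above which the radius and angle of a regularly varying vector in $\mathbb R^d$, $d\ge2$, look independent depends on the norm. Wan and Davis observed this in simulations and left it open. We determine how large the effect can be for the standard distance covariance between the log-radius and the angle. Suppose that this quantity is $O(r^{-\rho})$ at threshold $r$ for two norms that are not proportional on the support of the limit measure. Then it is $O(r^{-2\rho/(d+3)})$ for every norm, and every radius has a Pareto tail up to a relative error of that order. In mean square over neighbouring thresholds, $d+2$ replaces $d+3$. Both exponents are optimal, even for $L_p$-norms and exactly Pareto marginal tails. A single norm gives no such guarantee: radius and angle can be exactly independent in one norm, while all norms not proportional to it on the support share an arbitrarily slow polynomial rate.

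**Keywords:** choice of norm, distance covariance, multivariate regular variation, second-order behaviour, threshold selection.

## 1. Introduction

A norm $N$ splits a random vector $\mathbf X$ into a radius $N(\mathbf X)$ and an angle $\mathbf X/N(\mathbf X)$. Multivariate regular variation asks for two things:

- (a) the radius has a regularly varying tail;
- (b) the law of the angle, given that the radius exceeds $r$, converges as $r\to\infty$.

If these hold for one norm, they hold for all. Inference takes place at a finite threshold, however, and the speed of convergence decides how many observations can be used.

Wan and Davis (2019) select the threshold by testing the independence of radius and angle with distance covariance. In their closing section they report very different thresholds for different $L_p$ radii on the same data, and they leave the choice of norm for further research. Numerical differences between norms also appear in Clémençon et al. (2023), and Leonelli and Gamerman (2026) estimate the shape of the threshold curve within a model. The effect of the radial functional on the limit itself is well understood (Dombry and Ribatet, 2015). Rates are usually obtained by assuming a second-order condition on the whole law (Resnick, 2002; Das and Kratz, 2020).

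Two earlier results are closest in spirit to ours. Bücher, Volgushev and Zou (2019) compare the second-order exponents of block maxima and threshold exceedances. Mosimann (1970) showed that the shape of a positive random vector can be exactly independent of essentially only one size variable; see also James (1979). That statement fails for exceedances, since a multivariate Pareto law has independent radius and angle above a high threshold in every norm. We know of no earlier result that relates the rates of asymptotic independence in different norms under regular variation alone.

In this paper we give such a relation and show that it is sharp. Each norm has a decay exponent for the distance covariance of its exceedances. We identify norms that are proportional on the support of the limit measure. With at most one exception, all norms then have exponents within a factor $(d+3)/2$ of each other, or $(d+2)/2$ after local averaging over thresholds. For finitely many $L_p$-norms, every list of positive exponents within that factor occurs. The exception also occurs, and its advantage can be unbounded. In addition, a polynomial rate in (b) for two such norms forces a polynomial rate in (a).

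Section 2 fixes the setting, and Section 3 relates distance covariance to the bias of the angular law. The theorems are stated in Section 4 and translated into numbers of exceedances in Section 5. Section 6 gives two examples, and Section 7 is a discussion. The theorems are proved in the appendices.

## 2. Regular variation and problem set-up

Let $d\ge2$. Write $|\cdot|$ for the Euclidean norm and $\mathbb S$ for its unit sphere. Functions on $\mathbb S$ are extended to be constant on rays, and $\sigma(f)=\int f\,d\sigma$. Positive constants $c,C$ may change from line to line.

Throughout, $\mathbf X\in\mathbb R^d\setminus\{0\}$ is regularly varying with index $\alpha>0$. Thus $\mathbb P(\mathbf X/r\in\cdot)/\mathbb P(|\mathbf X|>r)$ converges vaguely to a measure $\nu$ that is homogeneous of degree $-\alpha$ (Resnick, 2007, Chapter 6). Thresholds are written as $r=e^x$. For a norm $N$ with unit sphere $\mathbb S_N$, put
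$$
Y_N=\log N(\mathbf X),\quad \Theta_N=\frac{\mathbf X}{N(\mathbf X)},\quad \bar F_N(x)=\mathbb P(Y_N>x),\quad \ell_N(x)=\frac{e^{\alpha x}\bar F_N(x)}{c_N},
$$
where $c_N=\nu\{N>1\}$. Let $S_{N,x}$ be the law of $\Theta_N$ given $Y_N>x$, and let $S_N$ be its weak limit.

For any norms $M,N$, the uniform convergence theorem (Bingham et al., 1987, Theorem 1.2.1) gives
$$
\ell_N(x+t)/\ell_M(x)\to1\quad\text{as }x\to\infty,\text{ locally uniformly in }t. \tag{2.1}
$$
In particular, $\bar F_N(x+t)/\bar F_N(x)\le Ce^{-\alpha t/2}$ for $t\ge0$ and large $x$. By homogeneity of $\nu$, every bounded measurable $f$ on $\mathbb S$ satisfies
$$
c_M\int f\,(N/M)^\alpha\,dS_M=c_N\int f\,dS_N. \tag{2.2}
$$
We call $M$ and $N$ *tail-distinct* if $N/M$ is not constant on the support of $\nu$.

To treat both worst-case and typical thresholds, define
$$
[g]_{\infty,x}=\sup_{x\le u\le x+1}|g(u)|,\qquad [g]_{2,x}=\Big(\int_x^{x+1}g(u)^2\,du\Big)^{1/2}.
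$$
The letter $q$ always denotes $2$ or $\infty$.

## 3. Distance covariance

Let $D_N(x)\ge0$ be the distance covariance (Székely et al., 2007) of $Y_N$ and $\Theta_N$ given $Y_N>x$. Up to a normalizing constant,
$$
D_N(x)^2=\int_{\mathbb R^{1+d}}\big|\varphi_{Y,\Theta}(s,\xi)-\varphi_Y(s)\varphi_\Theta(\xi)\big|^2\,\frac{ds\,d\xi}{s^2|\xi|^{d+1}},
$$
where the characteristic functions are conditional on $Y_N>x$. Wan and Davis use this weight and the logarithmic radius in all their numerical examples. The *exponent* of $N$ is
$$
\rho_q(N)=\sup\{\rho\ge0:\ [D_N]_{q,x}=O(e^{-\rho x})\}.
$$

For a finite signed measure $\sigma$ on $\mathbb R^d$, we use the Sobolev norm of order $-(d+1)/2$,
$$
\|\sigma\|_*^2=\int|\hat\sigma(\xi)|^2(1+|\xi|)^{-d-1}\,d\xi .
$$
It is bounded by a constant times total variation. On probability measures supported in a fixed compact set, it metrizes weak convergence. If $f$ is smooth near that set, then $|\sigma(f)|\le C_f\|\sigma\|_*$, where $C_f$ is controlled by finitely many derivatives of $f$. The next lemma records two standard equivalent forms.

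**Lemma 3.1.** *Let $\chi_{z,\delta}(y)=(1-|y-z|/\delta)_+$. Then*
$$
\|\sigma\|_*^2\asymp\int_0^1\delta^{-d}\int_{\mathbb R^d}|\sigma(\chi_{z,\delta})|^2\,dz\,d\delta. \tag{3.1}
$$
*For $\sigma$ of total mass zero supported in a fixed ball, also $\|\sigma\|_*^2\asymp\int|\hat\sigma(\xi)|^2|\xi|^{-d-1}d\xi$.*

*Proof.* Let $\chi=\chi_{0,1}$. By Plancherel's theorem, the right side of (3.1) is a constant times the integral of $|\hat\sigma(\xi)|^2$ against
$$
|\xi|^{-d-1}\int_0^{|\xi|}s^d|\hat\chi(se_1)|^2\,ds .
$$
This weight is comparable to $(1+|\xi|)^{-d-1}$, because $\hat\chi(0)>0$ and $\chi\in H^1$.

For the second claim, only $|\xi|\le1$ needs attention. There $|\hat\sigma(\xi)|=|\sigma(e^{i\langle\xi,\cdot\rangle}-1)|\le C|\xi|\,\|\sigma\|_*$, and $|\xi|^{1-d}$ is integrable. ∎

Write $B_N(x)=\|S_{N,x}-S_N\|_*$ for the angular bias.

**Lemma 3.2.** *For every norm $N$,*
$$
D_N(x)^2\asymp\int_x^\infty\Big(\frac{\bar F_N(y)}{\bar F_N(x)}\Big)^2\|S_{N,y}-S_{N,x}\|_*^2\,dy. \tag{3.2}
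$$
*For $\rho>0$, we have $[D_N]_{q,x}=O(e^{-\rho x})$ if and only if $[B_N]_{q,x}=O(e^{-\rho x})$.*

*Proof.* Drop the index $N$. Since $e^{isY}-e^{isx}=is\int_x^Ye^{isy}dy$,
$$
\varphi_{Y,\Theta}(s,\xi)-\varphi_Y(s)\varphi_\Theta(\xi)=is\int_x^\infty e^{isy}\,\frac{\bar F(y)}{\bar F(x)}\big(\hat S_y(\xi)-\hat S_x(\xi)\big)\,dy .
$$
Plancherel's theorem in $s$ and Lemma 3.1 give (3.2). It follows that $D(x)^2\le CB(x)^2+C\int_x^\infty B^2$, which proves one implication.

Conversely, let $\bar S_k=\int_k^{k+1}S_y\,dy$. For large $k$ and $x\in[k-1,k]$, (2.1) and (3.2) give
$$
\|S_x-\bar S_k\|_*+\|S_x-\bar S_{k+1}\|_*\le CD(x).
$$
Hence $\|\bar S_k-\bar S_{k+1}\|_*\le C[D]_{q,k-1}$. Since $\bar S_k\to S$, summation yields $B(x)\le CD(x)+Ce^{-\rho x}$. ∎

## 4. Theoretical results

Put
$$
K_2=\frac{d+2}{2},\qquad K_\infty=\frac{d+3}{2}.
$$
The first theorem requires no density, no second-order condition and no smoothness of the norms.

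**Theorem 4.1.** *Let $\mathbf X$ be regularly varying in $\mathbb R^d$ with index $\alpha>0$. Let $q\in\{2,\infty\}$ and $\rho>0$. Suppose that two tail-distinct norms $M_1,M_2$ satisfy $[D_{M_i}]_{q,x}=O(e^{-\rho x})$. Then there is $\ell^*\in(0,\infty)$ such that, for every norm $N$,*
$$
[D_N]_{q,x}=O(e^{-\rho x/K_q}), \tag{4.1}
$$
$$
[\ell_N-\ell^*]_{q,x}=O(e^{-\rho x/K_q}). \tag{4.2}
$$

The proof is in Appendix A.

**Corollary 4.2.** *Let $a=\inf_N\rho_q(N)$, the infimum being over all norms. Any two norms with exponents greater than $K_qa$ are proportional on the support of $\nu$.*

*Proof.* Otherwise Theorem 4.1 applies with some $\rho>K_qa$ and gives $a\ge\rho/K_q$, a contradiction. ∎

**Remark 4.3.** For $q=\infty$, (4.2) reads
$$
\mathbb P(N(\mathbf X)>r)=\ell^*c_N\,r^{-\alpha}\big(1+O(r^{-2\rho/(d+3)})\big).
$$
This is the kind of remainder bound used in tail index estimation since Hall (1982). Here it follows from regular variation and a hypothesis on dependence alone.

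We turn to the converse. Call norms $N_1,\dots,N_m$ *transversal* if they are $C^\infty$ near some common point of $(0,\infty)^d$ and their gradients at that point are pairwise non-parallel.

**Example 4.4.** Any finite family of distinct $L_p$-norms, $1\le p\le\infty$, is transversal. At $(2,1,\dots,1)$, the gradient is parallel to $(2^{p-1},1,\dots,1)$ for $p<\infty$ and to $(1,0,\dots,0)$ for $p=\infty$.

**Theorem 4.5.** *Let $N_1,\dots,N_m$ be transversal, $\alpha>0$ and $q\in\{2,\infty\}$. Let $\rho_1,\dots,\rho_m\in(0,\infty)$ satisfy*
$$
\max_j\rho_j\le K_q\min_j\rho_j .
$$
*There is a regularly varying $\mathbf X\in(0,\infty)^d$ with a Lebesgue density and the following properties.*

1. *The support of $\nu$ is the whole positive orthant, and $\mathbb P(X_i>r)=r^{-\alpha}$ for all $i$ and all large $r$.*
2. *$D_{N_j}(x)\le Ce^{-\rho_jx}$ for each $j$ and all large $x$.*
3. *For each $j$, $D_{N_j}(x)\ge ce^{-\rho_jx}$. This holds for all large $x$ if $q=2$, and along a sequence tending to infinity with bounded gaps if $q=\infty$.*

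*In particular, $\rho_q(N_j)=\rho_j$ for every $j$.*

The proof is in Appendix B. Three $L_p$-norms with exponents $(\rho,\rho,\rho/K_q)$ show that (4.1) cannot be improved, for any $d\ge2$, $\alpha$, $\rho$ or $q$. The last paragraph of the proof shows the same for (4.2).

## 5. Consequences for threshold selection

Take $n$ iid observations and deterministic thresholds $x_n\to\infty$ with $k_n=n\bar F_N(x_n)\to\infty$. Let $T_n$ be the empirical version of $D_N(x_n)^2$. In our notation, condition (4.5) of Wan and Davis, under which they derive the null limit of their statistic, is
$$
k_nD_N(x_n)^2\to0. \tag{5.1}
$$

We use the routine estimate $\sqrt{T_n}=D_N(x_n)+O_P(k_n^{-1/2})$. To check it, regard $U=e^{is(Y_N-x_n)}-1$ and $V=e^{i\langle\xi,\Theta_N\rangle}-1$ as random elements of $L^2(s^{-2}ds)$ and $L^2(|\xi|^{-d-1}d\xi)$. Their squared norms are multiples of $Y_N-x_n$ and $|\Theta_N|$. So $U$, $V$ and $U\otimes V$ have bounded second moments given $Y_N>x_n$. Under this conditioning, $D_N(x_n)=\|\mathbb E(U\otimes V)-\mathbb EU\otimes\mathbb EV\|$, and $\sqrt{T_n}$ is the same expression with sample means. Chebyshev's inequality, given the number of exceedances, proves the estimate.

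Suppose that $D_N(x)\asymp e^{-\rho x}$ and $\bar F_N(x)\asymp e^{-\alpha x}$. Then $k_nD_N(x_n)^2\asymp k_n(k_n/n)^{2\rho/\alpha}$, so the critical number of exceedances is $n^{2\rho/(2\rho+\alpha)}$. For $k_n$ of smaller order, (5.1) holds. For $k_n$ of larger order, $k_nT_n\to\infty$ in probability.

For instance, let $d=2$ and $\alpha=1$. Suppose that two tail-distinct norms have $D(x)=O(e^{-x})$, so that both permit $k_n=o(n^{2/3})$.

- By Theorem 4.1, every norm satisfies (5.1) whenever $k_n=o(n^{4/9})$.
- By Theorem 4.5 with $q=\infty$, the exponent $4/9$ cannot be increased.
- By Theorem 4.5 with $q=2$, the $L_1$- and $L_\infty$-norms can both permit $k_n=o(n^{2/3})$, while the $L_2$ statistic diverges along every threshold sequence with $k_n/\sqrt n\to\infty$.

## 6. Illustrations

### 6.1. An exceptional norm

One norm is not enough in Theorem 4.1, even when the margins are standardized.

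**Proposition 6.1.** *Let $1\le p<\infty$ and $\alpha,a>0$. There is a regularly varying $\mathbf X\in(0,\infty)^d$ with $\mathbb P(X_j>r)=r^{-\alpha}$ for all $j$ and large $r$, whose $L_p$ radius and angle are independent. For this vector, $\rho_2(N)=\rho_\infty(N)=a$ for every norm $N$ that is not proportional to $\|\cdot\|_p$ on the positive orthant.*

*Proof.* Let $\Sigma$ be the part of the $L_p$ sphere in $(0,\infty)^d$. For a nonzero integer vector $(n_j)$, the function $\sum_jn_j\log\theta_j$ is real-analytic and unbounded on $\Sigma$, so its level sets are null. We can therefore choose $\theta^{(1)},\theta^{(2)},\theta^{(3)}\in\Sigma$ whose $3d$ log-coordinates are rationally independent.

By Kronecker's theorem there is $\omega\ne0$ such that every $\omega\log\theta_j^{(k)}$ lies within $\pi/12$ of $2\pi k/3$ modulo $2\pi$. Put $\zeta=a+i\omega$ and $H(\theta)=\sum_j\theta_j^{\alpha+\zeta}$. Then $0$ is interior to the triangle with vertices $H(\theta^{(k)})$.

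Hence some mixture of the three point masses and a small positive multiple of surface measure gives $H$ mean zero. Symmetrize this mixture over coordinate permutations, and let $\Theta$ have the resulting law. It has full support in $\Sigma$, and $\mathbb E\Theta_j^{\alpha+\zeta}=0$ for every $j$.

Let $R>0$ be independent of $\Theta$, with
$$
\mathbb P(R>r)=r^{-\alpha}\big(1+\operatorname{Re}r^{-\zeta}\big)/\mathbb E\Theta_1^\alpha
$$
for large $r$, where the right side is decreasing. Put $\mathbf X=R\Theta$. Conditioning on $\Theta$ gives $\mathbb P(X_j>r)=r^{-\alpha}$ for large $r$.

For another norm $N$, let $\phi=\log(N/\|\cdot\|_p)$. By (2.2), $S_{N,x}$ is proportional to $(1+\operatorname{Re}e^{\zeta(\phi-x)})S_N$ for large $x$. Thus, in total variation,
$$
S_{N,x}-S_N=e^{-ax}\operatorname{Re}(e^{-i\omega x}\gamma)+O(e^{-2ax}),\qquad \gamma=\big(e^{\zeta\phi}-S_N(e^{\zeta\phi})\big)S_N .
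$$
If $\phi$ is not constant on $\Sigma$, then $\gamma\ne0$. In that case $\|\operatorname{Re}(e^{-i\omega x}\gamma)\|_*^2$ is a nonzero periodic trigonometric polynomial, so $[B_N]_{q,x}\asymp e^{-ax}$. Lemma 3.2 finishes the proof. ∎

### 6.2. Quasi-norms

The experiment of Wan and Davis includes the $L_{0.2}$ quasi-norm. Theorem 4.1 does not extend to it.

Let $R$ be standard Pareto, and let $\mathbf X$ equal $(R,1)$ or $(R,R)$ according to an independent fair coin. For $0<p\le\infty$, put $b=\min(p,1)$ and condition on $\|\mathbf X\|_p>r$. The probabilities of the two branches converge at rate $O(r^{-b})$. On the second branch the angle is constant. On the first, $r^b(\Theta-e_1)$ is bounded and converges in law to a nonzero random vector.

The integral $\int|\hat\sigma|^2|\xi|^{-d-1}d\xi$ scales linearly under dilations of $\sigma$. By Lemma 3.1, the bias therefore has exact order $r^{-b/2}$. The proof of Lemma 3.2 does not use convexity, so the exponent is $b/2$. The tail-distinct norms $L_1$ and $L_\infty$ have exponent $1/2$. The $L_{0.2}$ quasi-norm has exponent $1/10$, below the value $1/5$ guaranteed for norms.

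## 7. Discussion

A change of norm can alter the power of $n$ in the number of usable exceedances. Apart from one exceptional norm, the largest possible ratio of decay exponents is exactly $K_q$. A polynomial rate of independence in one norm says nothing about the accuracy of the Pareto approximation, since an independent radius may have any regularly varying law. Two tail-distinct norms do control that accuracy. This is a reason to inspect independence diagnostics in two norms.

Our results concern the distance covariance of Section 3 for a given vector $\mathbf X$. They do not cover rank transformations or the finite-sample behaviour of the subsampling algorithm. We have also not characterized the joint range of the remaining exponents when an exceptional norm is present.

## Appendix A: Proof of Theorem 4.1

Throughout, $h=h(x)=e^{-\rho x/K_q}$. Since $K_q=(d+3)/2-1/q$,
$$
e^{-\rho x}h^{1/q-1/2}=h^{1+d/2}. \tag{A.1}
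$$
By Lemma 3.2, $[B_{M_i}]_{q,x}=O(e^{-\rho x})$ for $i=1,2$.

The main tool compares exceedances in one norm with the product approximation in another. It uses the classical device of smoothing combined with positivity. That device is familiar from comparisons of discrepancies (Kuipers and Niederreiter, 1974) and of energy and Wasserstein distances (Modeste and Dombry, 2024). We state the lemma now and prove it last.

**Lemma A.1.** *Let $M,N$ be norms, let $\phi=\log(N/M)$, and suppose that $[B_M]_{q,x}=O(e^{-\rho x})$. There are constants $A,C$ with the following property. For all large $x$ and all $0<\eta\le h$, there are nonnegative functions $v_u\in L^2(\mathbb S)$, $u\in[x,x+1]$, with*
$$
\big[\,\|v_\cdot\|_{L^2(\mathbb S)}\big]_{q,x}\le Ch\,(h/\eta)^{d/2},
$$
*such that every continuous $f\ge0$ on $\mathbb S$ satisfies*
$$
\ell_N(u)S_{N,u}(f)\le e^{\alpha Ah}\int f^+\ell_M(u-Ah-\phi)\,dS_N+\ell_M(x)\int_{\mathbb S}f^+v_u,
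$$
$$
\ell_N(u)S_{N,u}(f)\ge e^{-\alpha Ah}\int f^-\ell_M(u+Ah-\phi)\,dS_N-\ell_M(x)\int_{\mathbb S}f^+v_u .
$$
*Here $f^+(\vartheta)$ and $f^-(\vartheta)$ are the supremum and infimum of $f$ over the points of $\mathbb S$ within distance $A\eta$ of $\vartheta$. Integrals over $\mathbb S$ are with respect to surface measure.*

We first prove (4.2) for the two given norms.

**Proposition A.2.** *Under the assumptions of Theorem 4.1, there is $\ell^*\in(0,\infty)$ such that $\ell_{M_i}(x)\to\ell^*$ and $[\ell_{M_i}-\ell^*]_{q,x}=O(h)$ for $i=1,2$.*

*Proof.* Multiplying a norm by a constant shifts the arguments of $\ell$ and $D$ and multiplies $D$ by a constant. After rescaling $M_2$, tail-distinctness thus gives $b>0$ such that both open cones $\{\log(M_2/M_1)<-2b\}$ and $\{\log(M_2/M_1)>2b\}$ have positive $\nu$-measure.

Let $(M,N)$ be either ordering of $(M_1,M_2)$. Choose a smooth $f\ge0$ on $\mathbb S$, supported in $\{\phi<-2b\}$, with $S_N(f)=1$. Apply Lemma A.1 with $\eta=h$. We have $|f^\pm-f|\le Ch$ and $|S_{N,u}(f)-1|\le CB_N(u)$. Together with (2.1), this gives, for $u\in[x,x+1]$,
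$$
\begin{aligned}
\ell_N(u)&\le\int\ell_M(u-Ah-\phi)\,f\,dS_N+\ell_M(x)\varepsilon(u),\\
\ell_N(u)&\ge\int\ell_M(u+Ah-\phi)\,f\,dS_N-\ell_M(x)\varepsilon(u),
\end{aligned}\tag{A.2}
$$
where $\varepsilon(u)=C(h+B_N(u)+\|v_u\|_{L^2})$ satisfies $[\varepsilon]_{q,x}\le Ch$.

The measure $f\,dS_N$ is a probability. On its support, for large $x$, the shifts $\pm Ah-\phi$ lie in a fixed interval $[b,b']$. So each of $\ell_{M_1},\ell_{M_2}$ is nearly an average of later values of the other.

*Existence of the limit.* Put $m_N(x)=\int_x^{x+1}\ell_N$. Integrating (A.2) and using (2.1), we find $t,t'\in[b,b']$ with
$$
(1-Ch)\,m_M(x+t')\le m_N(x)\le(1+Ch)\,m_M(x+t).
$$
Iterate each inequality separately, alternating the two norms. Each iteration produces points $x=x_0<x_1<\cdots$ with gaps in $[b,b']$, so $\sum_jh(x_j)\le Ch(x)$.

By (2.1), $m_{M_i}(x_j)/\ell_{M_1}(y)\to1$ uniformly for $y\in[x_j,x_{j+1}]$. The upper and lower limits along either sequence are therefore those of $\ell_{M_1}$. Consequently,
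$$
(1-Ch)\limsup_{y\to\infty}\ell_{M_1}(y)\le m_{M_1}(x)\le(1+Ch)\liminf_{y\to\infty}\ell_{M_1}(y).
$$
The middle term is positive and finite. Letting $x\to\infty$ shows that $\ell_{M_1}$ has a limit $\ell^*\in(0,\infty)$. By (2.1), $\ell_N\to\ell^*$ for every norm $N$.

*The rate.* Let $\Phi(x)=\max_i[(\ell_{M_i}-\ell^*)_+]_{q,x}$. The first line of (A.2) and Minkowski's inequality give
$$
\Phi(x)\le\sup_{t\ge b}\Phi(x+t)+Ch(x).
$$
Since $\Phi\to0$, iteration yields $\Phi(x)\le C\sum_{j\ge0}h(x+jb)=O(h)$. The second line of (A.2) handles the negative parts in the same way. ∎

*Proof of Theorem 4.1.* Let $N$ be any norm and take $M=M_1$. Define the signed measures
$$
\sigma_u=\ell_N(u)S_{N,u}-\ell^*S_N .
$$
It suffices to show that
$$
\big[\,\|\sigma_\cdot\|_*\big]_{q,x}=O(h). \tag{A.3}
$$
Indeed, $|\ell_N(u)-\ell^*|=|\sigma_u(1)|\le C\|\sigma_u\|_*$ then gives (4.2). The identity $\ell^*(S_{N,u}-S_N)=\sigma_u-\sigma_u(1)S_{N,u}$ and Lemma 3.2 give (4.1).

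Put
$$
g_u=\sum_\pm\big|e^{\pm\alpha Ah}\ell_M(u\mp Ah-\phi)-\ell^*\big|,
$$
a function on $\mathbb S$. Since $\phi$ is bounded, Proposition A.2 and Minkowski's inequality give $[S_N(g_\cdot)]_{q,x}\le Ch$. By Lemma A.1,
$$
|\sigma_u(f)|\le\ell^*S_N(f^+-f^-)+S_N(f^+g_u)+C\int_{\mathbb S}f^+v_u. \tag{A.4}
$$

Fix $\delta\in[h^4,1]$ and choose $\eta=h\delta^{3/4}$, so that $\eta\le\min(h,\delta)$. Apply (A.4) to $f(\vartheta)=\chi_{z,\delta}(\vartheta/N(\vartheta))$. Radial projection from $\mathbb S$ to $\mathbb S_N$ is bi-Lipschitz. Hence
$$
f^+\le\mathbf 1_{E_z},\qquad f^+-f^-\le C(\eta/\delta)\mathbf 1_{E_z},\qquad E_z=\{\vartheta:|\vartheta/N(\vartheta)-z|\le C\delta\},
$$
and $E_z$ has surface measure at most $C\delta^{d-1}$.

Also $\int\mathbf 1_{E_z}(\vartheta)\,dz\le C\delta^d$ for each $\vartheta$. Thus, for a finite measure $\tau\ge0$ and for $v\in L^2(\mathbb S)$, Cauchy–Schwarz gives
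$$
\delta^{-d}\int\tau(\mathbf 1_{E_z})^2dz\le C\tau(1)^2,\qquad \delta^{-d}\int\Big(\int_{E_z}v\Big)^2dz\le C\delta^{d-1}\|v\|_{L^2}^2 .
$$
Let $Q(u,\delta)^2=\delta^{-d}\int|\sigma_u(\chi_{z,\delta})|^2dz$. Applying these bounds to the three terms of (A.4),
$$
[Q(\cdot,\delta)]_{q,x}^2\le C\Big(\frac{\eta^2}{\delta^2}+h^2+\delta^{d-1}h^2\Big(\frac h\eta\Big)^d\Big)=Ch^2\big(\delta^{-1/2}+1+\delta^{d/4-1}\big).
$$
The last bracket is integrable on $(0,1)$. For $\delta<h^4$ we have $Q(u,\delta)^2\le C\|\sigma_u\|_{TV}^2\le C$. Integration over $\delta$ and (3.1) prove (A.3). ∎

*Proof of Lemma A.1.* Let $Z$ have a smooth density $\psi$ supported in the Euclidean unit ball, and let $\psi_\eta$ be the density of $\eta Z$. Put
$$
\Delta_s=\bar F_M(s)(S_{M,s}-S_M),\qquad j_s(\vartheta)=\int_0^\infty(\Delta_s*\psi_\eta)(t\vartheta)\,t^{d-1}dt,\quad\vartheta\in\mathbb S .
$$

*Smoothing the angle.* By Plancherel's theorem and the rapid decay of $\hat\psi$,
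$$
\|\Delta_s*\psi_\eta\|_{L^2(\mathbb R^d)}\le C\eta^{-(d+1)/2}\|\Delta_s\|_* .
$$
The convolution is supported in $\{|M-1|\le C\eta\}$, which meets each ray in an interval of length $O(\eta)$. Cauchy–Schwarz along rays gives
$$
\|j_s\|_{L^2(\mathbb S)}\le C\eta^{-d/2}\bar F_M(s)B_M(s).
$$
Let $I=\{s:|s-x|\le3+\sup|\phi|\}$. By (2.1) and the hypothesis on $B_M$,
$$
J^2:=\int_I\|j_s\|_{L^2}^2\,ds\le C\bar F_M(x)^2\eta^{-d}e^{-2\rho x}. \tag{A.5}
$$

*Smoothing the radius.* For $w\in[x-1,x+2]$, define
$$
V_w(\vartheta)=\frac1h\int_{w-\phi(\vartheta)}^{w-\phi(\vartheta)+h}j_s(\vartheta)\,ds .
$$
By Jensen's inequality, $V_w(\vartheta)^2$ is at most the average of $j_s(\vartheta)^2$ over the same interval. Therefore
$$
\sup_w\|V_w\|_{L^2}^2\le J^2/h,\qquad\int_{x-1}^{x+2}\|V_w\|_{L^2}^2\,dw\le J^2. \tag{A.6}
$$
These two bounds account for the difference between $K_\infty$ and $K_2$.

Let $\Gamma(t)=\min(t_+,1)$. For bounded measurable $g$ on $\mathbb S$ and $\theta\in\mathbb S_M$, put
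$$
G_{g,w}(y,\theta)=\mathbb E\Big[g(\theta+\eta Z)\,\Gamma\Big(\frac{y+\phi(\theta+\eta Z)-w}{h}\Big)\Big].
$$
Let $\Theta^*\sim S_M$ be independent of $Y_M$. Since $\Gamma((y-t)/h)=h^{-1}\int_t^{t+h}\mathbf 1\{y>s\}\,ds$, Fubini's theorem gives
$$
\mathbb E\,G_{g,w}(Y_M,\Theta_M)-\mathbb E\,G_{g,w}(Y_M,\Theta^*)=\int_{\mathbb S}gV_w. \tag{A.7}
$$

*Removing the smoothing.* Norms are Lipschitz. So there is a constant $a$ such that, for $\theta\in\mathbb S_M$ and small $\eta$, the directions of $\theta$ and $\theta+\eta Z$ differ by at most $a\eta$, as do the values of $\phi$ there.

Set $A=2a+1$, $w_1=u-(a+1)h$ and $w_2=u+ah$. Let $g_1$ and $g_2$ be the supremum and infimum of $f$ over balls of radius $a\eta$ in $\mathbb S$. Since $\eta\le h$,
$$
\begin{aligned}
f^-(\theta)\mathbf 1\{y+\phi(\theta)>u+Ah\}&\le G_{g_2,w_2}(y,\theta)\le f(\theta)\mathbf 1\{y+\phi(\theta)>u\}\\
&\le G_{g_1,w_1}(y,\theta)\le f^+(\theta)\mathbf 1\{y+\phi(\theta)>u-Ah\}.
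\end{aligned}
$$
At $(Y_M,\Theta_M)$, the middle term has mean $\bar F_N(u)S_{N,u}(f)$. At $(Y_M,\Theta^*)$, the means of the outer terms follow from (2.2):
$$
\mathbb E\big[g(\Theta^*)\mathbf 1\{Y_M+\phi(\Theta^*)>w\}\big]=c_Ne^{-\alpha w}\int g\,\ell_M(w-\phi)\,dS_N .
$$
Pass between the two laws by (A.7), use $0\le g_2\le g_1\le f^+$, and multiply by $e^{\alpha u}/c_N$. This gives both inequalities of the lemma, with
$$
v_u=\frac{e^{\alpha u}}{c_N\ell_M(x)}\big(|V_{w_1}|+|V_{w_2}|\big).
$$
By (A.5) and (A.6), $[\|v_\cdot\|_{L^2}]_{q,x}\le Ce^{-\rho x}h^{1/q-1/2}\eta^{-d/2}$. By (A.1), this is the stated bound. ∎

## Appendix B: Proof of Theorem 4.5

We perturb a multivariate Pareto density by ripples of width $h$ along the spheres of one norm. In that norm they create a bias of order $h$. In a transversal norm they create a bias of order at most $h^{K_q}$.

**The base law.** Let $W$ be uniform on the positive part of a Euclidean sphere, with radius chosen so that $\mathbb EW_1^\alpha=1$. Let $R$ be independent of $W$, with $\mathbb P(R>r)=r^{-\alpha}$ for $r\ge1$. The density $f_0$ of $RW$ equals $c|z|^{-\alpha-d}$ on the orthant outside a ball, and its marginal tails equal $r^{-\alpha}$ for large $r$. In this appendix, $S_N$ denotes its angular law for the norm $N$.

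**The ripples.** Rescale the norms to equal $1$ at the point of transversality. Choose an open ball $U$ around that point, with closure in $(0,\infty)^d$, on which all the norms are smooth, their gradients are pairwise non-parallel, and $|\log N_i|<1/4$. Fix a nonzero $w\in C_c^\infty(U)$ with $w\ge0$.

Let $\Psi=\sin$ if $q=2$. If $q=\infty$, let $\Psi$ be any nonzero function in $C_c^\infty(\mathbb R)$. In both cases, for each $\beta\ge0$ and each bounded interval $I$,
$$
\big\|\Psi^{(\beta)}((\cdot-t)/h)\big\|_{L^2(I)}\le Ch^{1/2-1/q}\quad\text{uniformly in }t. \tag{B.1}
$$

Fix $i$ and write $M=N_i$. For smooth $g$, the product rule gives
$$
\partial_1\partial_2[w\,g(M)]=\sum_{l=0}^2w_l\,g^{(l)}(M),
$$
where the $w_l\in C_c^\infty(U)$ do not depend on $g$, and $w_0=\partial_1\partial_2w\not\equiv0$. Let $\kappa$ be the largest index with $w_\kappa\not\equiv0$. Let $t$ be the value of $M$ at some point where $w_\kappa\ne0$. Define
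$$
P_{i,h}=h^\kappa\,\partial_1\partial_2\Big[w\,\Psi^{(2d+1)}\Big(\frac{M-t}h\Big)\Big]=\sum_{l=0}^\kappa h^{\kappa-l}w_l\,\Psi^{(2d+1+l)}\Big(\frac{M-t}h\Big). \tag{B.2}
$$
These functions are bounded uniformly in $h\le1$. All their one-dimensional marginals vanish, because each marginal integrates out $z_1$ or $z_2$.

Let $\tau^j_{i,h}(y)$ be the image of the signed measure $P_{i,h}(z)\mathbf 1\{\log N_j(z)>y\}\,dz$ under $z\mapsto z/N_j(z)$. It vanishes for $y\ge1/4$. The following lemma is proved after the theorem.

**Lemma B.1.** *For all sufficiently small $h$, with constants independent of $h$ and $y$:*

1. *$\|\tau^j_{i,h}(y)\|_*\le Ch^{K_q}$ if $i\ne j$ or $y\le-1/4$.*
2. *$\|\tau^j_{j,h}(y)\|_*\le Ch$ for all $y$.*
3. *There is a smooth $f_j$, independent of $h$, with $S_{N_j}(f_j)=0$, such that $y\mapsto\tau^j_{j,h}(y)(f_j)$ has norm at least $ch$ in $L^q[-1/4,1/4]$.*

*Proof of Theorem 4.5.* Let $h_{ik}=\lambda e^{-\rho_ik}$, where $\lambda\in(0,1)$ will be small. Give $\mathbf X$ the density
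$$
f_0(z)+\epsilon\sum_{k\ge k_0}\sum_{i=1}^me^{-k(\alpha+d)}P_{i,h_{ik}}(e^{-k}z).
$$
The sets $e^kU$ are disjoint. For $k_0$ large and $\epsilon>0$ small, both independent of $\lambda$, this function lies between $f_0/2$ and $3f_0/2$. It has the same total mass and the same marginals as $f_0$.

*Upper bound.* Fix $j$ and put $N=N_j$. There is a constant $b_N>0$ such that, for large $x$,
$$
\bar F_N(x)S_{N,x}=b_Ne^{-\alpha x}S_N+\epsilon\sum_{k,i}e^{-\alpha k}\,\tau^j_{i,h_{ik}}(x-k). \tag{B.3}
$$
Only $k>x-1/4$ contribute. By the assumption on the exponents,
$$
h_{ik}^{K_q}\le\lambda^{K_q}e^{-\rho_jk}\quad\text{for all }i. \tag{B.4}
$$
Lemma B.1 now shows that the sum in (B.3) has $\|\cdot\|_*$-norm $O(e^{-(\alpha+\rho_j)x})$. Hence $\bar F_N(x)\sim b_Ne^{-\alpha x}$ and $\|S_{N,x}-S_N\|_*=O(e^{-\rho_jx})$.

So $\mathbf X$ is regularly varying with the same limit measure as $RW$, which proves property 1. Lemma 3.2, in its supremum version, gives property 2.

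*Lower bound.* Let $g(x)=S_{N,x}(f_j)$, and put
$$
I_k=[k-\tfrac14,k+\tfrac14],\qquad I_k'=[k+\tfrac14,k+\tfrac34].
$$
We have $\bar F_N(x)\asymp e^{-\alpha x}$ with constants independent of $\lambda$. Evaluate (B.3) at $f_j$ for $x\in I_k\cup I_k'$. The first term vanishes. By Lemma B.1(1) and (B.4), all summands except the one indexed by $(k,j)$ together contribute at most $C\lambda^{K_q}e^{-\rho_jk}$ to $|g|$. The remaining summand vanishes on $I_k'$, and Lemma B.1(3) applies to it on $I_k$. Thus, for large $k$,
$$
\|g\|_{L^q(I_k)}-\|g\|_{L^q(I_k')}\ge(c\lambda-C\lambda^{K_q})e^{-\rho_jk}. \tag{B.5}
$$
Since $K_q>1$, we can fix $\lambda$ so that the bracket is positive. By (3.2),
$$
D_N(x)\ge c\,\|g-g(x)\|_{L^2[x,x+2]}. \tag{B.6}
$$

Suppose that $q=2$. Every interval $[x,x+2]$ contains some $I_k\cup I_k'$. These two intervals have equal length, so
$$
\|g-g(x)\|_{L^2(I_k)}+\|g-g(x)\|_{L^2(I_k')}\ge\|g\|_{L^2(I_k)}-\|g\|_{L^2(I_k')}.
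$$
By (B.5) and (B.6), $D_N(x)\ge ce^{-\rho_jx}$ for all large $x$.

Suppose that $q=\infty$. Let $x_k$ maximize the continuous function $|g|$ on $I_k$. By (B.5), $|g-g(x_k)|\ge ce^{-\rho_jk}$ throughout $I_k'$. So (B.6) gives $D_N(x_k)\ge ce^{-\rho_jx_k}$. This proves property 3.

*Sharpness of (4.2).* If $N_j$ is an $L_p$-norm with $p<\infty$, then $\kappa=2$ and $w_2=w\,\partial_1N_j\,\partial_2N_j\ge0$. By (B.8) below, the lower bound in Lemma B.1(3) then also holds for the constant function $1$. Taking total masses in (B.3), with $\lambda$ small enough, gives $\|\ell_{N_j}-\ell^*\|_{L^q(I_k)}\ge ce^{-\rho_jk}$ for large $k$. ∎

*Proof of Lemma B.1.* Write $M=N_i$, $N=N_j$ and $r=e^y$. In polar coordinates $z=s\theta$, $\theta\in\mathbb S_N$, we have $dz=s^{d-1}ds\,\mathfrak m(d\theta)$. The finite measure $\mathfrak m$ has a smooth positive density on the smooth hypersurface $\Sigma=\{z/N(z):z\in U\}$. The density of $\tau^j_{i,h}(y)$ with respect to $\mathfrak m$ is $\int_r^\infty P_{i,h}(s\theta)s^{d-1}ds$.

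For $v\in C_c^\infty(U)$, integration by parts gives
$$
\int_r^\infty v(s\theta)\Psi^{(\beta)}\Big(\frac{sM(\theta)-t}h\Big)ds=-h\,\tilde v(r\theta)\Psi^{(\beta-1)}\Big(\frac{rM(\theta)-t}h\Big)-h\int_r^\infty\check v(s\theta)\Psi^{(\beta-1)}\Big(\frac{sM(\theta)-t}h\Big)ds,
$$
where $\tilde v=vN/M$ and $\check v(z)=\langle z,\nabla v(z)\rangle/M(z)$ again lie in $C_c^\infty(U)$.

Apply this $d+1$ times to each term of (B.2), starting from $v=w_lN^{d-1}$. Up to a uniform remainder $O(h^{d+1})$, the density becomes a finite sum of terms
$$
h^a\,v(r\theta)\,\Psi^{(\beta)}\Big(\frac{rM(\theta)-t}h\Big),\qquad a\ge1,\quad\beta\ge d,\quad v\in C_c^\infty(U), \tag{B.7}
$$
with $v$ independent of $h$ and $r$. This proves part 2. For $y\le-1/4$, the terms (B.7) vanish. Since $d+1\ge K_q$, part 1 holds in that case.

Now let $i\ne j$ and $|y|<1/4$. By transversality, $M$ has no critical point on $\Sigma$. Take a finite partition of unity on the radial projection of the support of $w$, with charts $u\in\mathbb R^{d-1}$ in which $u_1=M(\theta)$. Each term (B.7), multiplied by $\mathfrak m$, becomes a finite sum of measures $h^aG(u)\,du$ with
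$$
G(u)=\zeta_r(u)\,\Psi^{(\beta)}\big((ru_1-t)/h\big).
$$
Here $\zeta_r$ has support in a fixed compact set, and each of its derivatives is bounded uniformly in $r$.

By (B.1), $\|G\|_{L^2}\le Ch^{1/2-1/q}$. Since $\beta\ge d$, we may integrate by parts $d$ times in $u_1$ against a test function. This gives $\|G\|_{H^{-d}}\le Ch^{d+1/2-1/q}$. By Cauchy–Schwarz on the Fourier side,
$$
\|G\|_{H^{-d/2}}\le\|G\|_{L^2}^{1/2}\|G\|_{H^{-d}}^{1/2}\le Ch^{K_q-1}.
$$
The trace theorem (Lions and Magenes, 1972, Chapter 1) states that, for $s>1/2$, restriction to a compact piece of a smooth hypersurface is bounded from $H^s(\mathbb R^d)$ to $H^{s-1/2}$. Take $s=(d+1)/2$. By duality, the measure on $\Sigma$ represented by $G\,du$ has $\|\cdot\|_*$-norm at most $C\|G\|_{H^{-d/2}}$. Since $a\ge1$, part 1 follows.

Finally, let $i=j$, so that $M(\theta)=1$. Keeping the leading boundary term, we obtain, for bounded $f$ and uniformly in $y$,
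$$
\tau^j_{j,h}(y)(f)=-h\,A_f(r)\,\Psi^{(2d+\kappa)}\Big(\frac{r-t}h\Big)+O(h^2),\qquad A_f(r)=r^{d-1}\int f(\theta)w_\kappa(r\theta)\,\mathfrak m(d\theta). \tag{B.8}
$$
Choose a smooth $\tilde f$ that vanishes on $\Sigma$ and has $S_N(\tilde f)=1$. This is possible because the closure of $U$ lies in the open orthant. Put
$$
f_j(\theta)=w_\kappa(t\theta)-S_N\big(w_\kappa(t\,\cdot)\big)\tilde f(\theta).
$$
Then $S_N(f_j)=0$. The function $A_{f_j}$ is continuous, $A_{f_j}(t)>0$, and $|\log t|<1/4$.

If $q=\infty$, take $r=t+hs_0$ in (B.8), where $\Psi^{(2d+\kappa)}(s_0)\ne0$. This gives a value of modulus at least $ch$. If $q=2$, the Riemann–Lebesgue lemma gives
$$
h^{-2}\int_{-1/4}^{1/4}\big|\tau^j_{j,h}(y)(f_j)\big|^2dy\ \longrightarrow\ \frac12\int_{-1/4}^{1/4}A_{f_j}(e^y)^2dy>0\qquad(h\to0).
$$
This proves part 3. ∎
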